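# What can a convolutional ResNet forget? The optimal distance guarantee under downsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrally normalised ResNets are used for uncertainty estimation because their residual blocks approximately preserve distances. Downsampling breaks this guarantee, and Smith et al. (2021) asked how much of it survives. We answer this for the ideal anti-aliased downsampling used in their theory. Distances are preserved up to an additive error proportional to how much each image changes when shifted by up to one output pixel. Our main result is that nothing else is guaranteed: every shift-equivariant, band-limited map that satisfies the bounds for $n$ blocks with $L$-Lipschitz branches is computed exactly by a ResNet with at most $n+34/L$ such blocks. The overhead is independent of the image size and the stride. As consequences, we find the depth needed to erase a band of low frequencies, up to an additive $O(1/L)$, and show that after global average pooling the constraint protects only constant images.

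## 1 Introduction

Deterministic uncertainty methods estimate confidence from distances in a learned feature space [1–3]. They fail when distant inputs receive the same features, which is known as *feature collapse*. The usual remedy is to build the feature map $f$ from blocks $x+g(x)$ and to normalise each branch so that $\operatorname{Lip}(g)\le L<1$. After $n$ blocks [4],

$$a\|x-y\|\le\|f(x)-f(y)\|\le b\|x-y\|,\qquad a=(1-L)^n,\quad b=(1+L)^n. \tag{1}$$

Smith et al. [5] observed that (1) does not describe the networks in use, because these also downsample. They proposed a replacement: low-frequency distances should be preserved, provided the difference of the two feature maps is dominated by low frequencies at every layer. Their experiments show that this hypothesis often fails, and we show below that it is not sufficient. This leaves open what the constraint does guarantee about the downsampled features $F(x)$.

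The answer depends on the smoothness of each image separately. Let $\rho(x)$ be the largest change in $x$ under a shift by at most the total stride. A short argument gives

$$a\|x-y\|-b\big(\rho(x)+\rho(y)\big)\ \le\ \|F(x)-F(y)\|\ \le\ b\|x-y\|. \tag{2}$$

One might hope that a finer analysis would improve (2), at least for some frequencies or some images. We prove a converse that rules this out, up to a fixed number of blocks.

We make three contributions.

1. We show that (2) characterises downsampled ResNets, up to $34/L$ additional blocks.
2. We construct the example behind this: one equivariant Lipschitz map that hides in the high frequencies as much distance as is possible, up to an absolute constant, for all relevant pairs of images at once.
3. We derive sharp depth bounds for feature collapse. In particular, the band that cannot be erased shrinks by a factor of $(1+L)/(1-L)$ per block.

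## 2 Theoretical Analysis

We state the results and explain the ideas here. The external results we use are in Appendix A, and the proofs are in Appendix B.

An image with $c$ channels is a map $x:\mathbb Z_N^2\to\mathbb R^c$. These form a Euclidean space $V_c$ with $\|x\|^2=N^{-2}\sum_t|x(t)|^2$. A complex channel counts as two real ones. Shifts act by $\tau_hx(t)=x(t+h)$, and a map is *equivariant* if it commutes with all of them. We write $x=\sum_k\hat x(k)e_k$, where $e_k(t)=e^{2\pi ik\cdot t/N}$ and $k\in(-N/2,N/2]^2$. For frequencies and shifts, $|\cdot|$ is the maximum norm.

Fix a stride $D\ge2$ such that $u=N/(2D)$ is an integer. The filter $H=H_u$ keeps the frequencies $|k|<u$, and a map is *band-limited* if its values lie in the range of $H$. Keeping every $D$-th pixel is an isometry on that range, so we identify anti-aliased downsampling with $H$. The case $u=1$ is global average pooling.

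Fix $0<L<1$. A *block* is a map $x\mapsto x+g(x)$ with $g$ equivariant and $L$-Lipschitz. A *ResNet* pads its input with zero channels, as in [5], applies a sequence of blocks, and then applies $H$. It *computes* $F$ if its output is $F$ together with some identically zero channels. Throughout, $a$ and $b$ are as in (1), and

$$\lambda=\frac{1+L}{1-L},\qquad \kappa=\frac ba=\lambda^n.$$

Constants in $O(\cdot)$ are absolute.

### 2.1 Why low-frequency dominance is not enough

Theorem 2 of [5] asserts a positive lower Lipschitz bound on the low band when no translate of that band carries more of the spectrum of $x-y$. As stated, this fails for the block $f(x)=x-0.9\operatorname{ReLU}(x)$.

Take $y=0$. Let $x$ equal $-0.3$ at pixels whose coordinates are both even, and $1$ elsewhere. Then $\hat x(0)=0.675$, the other three frequencies in $\{0,N/2\}^2$ have coefficient $-0.325$, and the rest vanish. A translate of the low band contains at most one of these four frequencies, so the low band dominates. But $f(x)$ takes the values $-0.3$ and $0.1$ on the same pattern and has mean zero. Hence $Hf(x)=Hf(y)$, although $Hx\ne Hy$.

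### 2.2 What downsampling must preserve

Define the shift-invariant seminorms

$$\rho_t(x)=\max_{|h|\le t}\|\tau_hx-x\|,\qquad \rho=\rho_D.$$

They satisfy $\rho_t(x)\le2\|x\|$ and $\rho_{mt}\le m\rho_t$ for positive integers $m,t$. Standard Fourier estimates relate them to frequency content.

**Lemma 1.** *For every image $x$:*

1. $\|x-Hx\|\le\rho(x)$;
2. $\rho(x)^2\le\sum_k\min(2,\,2\pi|k|/u)^2\,|\hat x(k)|^2$;
3. $\rho_t(Hx)\le\pi(t/D)\rho(x)$.

An equivariant $b$-Lipschitz map increases $\rho$ by a factor of at most $b$. This limits how much any nonlinearity can move above the cutoff.

**Theorem 1.** *Every ResNet $F$ with $n$ blocks satisfies (2) for all $x,y$. If $D=2^s$ and the blocks are instead interleaved with $s$ ideal anti-aliased layers of stride two, then (2) holds with the error term multiplied by $9$.*

### 2.3 Why nothing else is preserved

Call a map $F:V_c\to V_{c'}$ *$n$-admissible* if it is equivariant, band-limited, and satisfies (2) for all $x,y$. The following is our main result.

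**Theorem 2.** *Every $n$-admissible map is computed, exactly and on all inputs, by a ResNet with at most $n+34/L$ blocks. The blocks act on $c'+O(cN^2\log(2u)\log(2\kappa))$ channels.*

So any distance guarantee valid for all ResNets with at most $n+34/L$ blocks already follows from (2), equivariance and band-limiting.

The order $1/L$ of the overhead is necessary. Indeed, $m$ blocks change a difference $v$ by at most $((1+L)^m-1)\|v\|$. To compute the $0$-admissible map $-H$, they must change the all-ones difference by at least its norm, so $m\ge(\log2)/L$.

The difficulty in Theorem 2 is that the blocks obey (1). Whatever $F$ forgets must still be present, in the high frequencies, just before downsampling. The network cannot multiply the image by a fixed oscillating pattern, because that is not equivariant. It has to generate the oscillation from the image itself.

By Lemma 1, an equivariant $1$-Lipschitz map $\psi$ with $H\psi=0$ has $\|\psi(x)\|\le\rho(x)$. It therefore separates $x$ and $y$ by at most $\min\{\|x-y\|,\rho(x)+\rho(y)\}$. We construct one map that attains this limit up to an absolute constant.

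**Theorem 3.** *For every $\Lambda\ge1$ there is an equivariant map $\psi$ on $V_c$, with $O(cN^2\log(2u)\log(2\Lambda))$ output channels, such that $H\psi=0$, $\operatorname{Lip}(\psi)\le4.5\cdot10^8$, and*

$$\|\psi(x)-\psi(y)\|\ge\min\{\|x-y\|,\ \rho(x)+\rho(y)\}$$

*whenever $\|x-y\|\le\Lambda(\rho(x)+\rho(y))$.*

We have not optimised the constant, since only its logarithm enters Theorem 2.

The construction has two parts. The first handles differences that change under a small shift. It multiplies the phase of each low Fourier coefficient by two consecutive integers. This moves the coefficient above the cutoff while leaving its phase recoverable.

**Lemma 2.** *There is an equivariant $2$-Lipschitz map $T$ on $V_c$, with $O(c\log(2u))$ output channels, such that $HT=0$ and $\|T(x)-T(y)\|\ge\rho(x-y)/18$ for all $x,y$.*

This does not help with a very smooth difference $v=y-x$, such as a change in brightness. For these we use features of the form $e^{i\langle\omega,x\rangle}$. Their increment is $e^{i\langle\omega,x\rangle}(e^{i\langle\omega,v\rangle}-1)$, so the image supplies an oscillating factor even when $v$ is constant. The next lemma gives finitely many features that work for all inputs.

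**Lemma 3.** *For every $R\ge1$ there is an equivariant $2$-Lipschitz map $E$ on $V_c$, with $O(cN^2\log(2R))$ output channels, such that $\|E(x)\|=1$ and*

$$\|E(x+v+w)-E(x+w)-E(x+v)+E(x)\|\ge\frac{\min(1,\|v\|)\min(1,\|w\|)}{18000}$$

*for all $x$ and all $\|v\|,\|w\|\le R$.*

We apply $E$ at a scale comparable to $\rho(x)$, taking $w$ to be the change in $x$ under a shift. Joining the scales gives a map whose differences all change under a small shift.

**Lemma 4.** *For every $\Lambda\ge1$ there is an equivariant $25$-Lipschitz map $\Psi$ on $V_c$, with $O(cN^2\log(2\Lambda))$ output channels, such that*

$$\rho\big(\Psi(x)-\Psi(y)\big)\ge2\cdot10^{-6}\min\{\|x-y\|,\ \rho(x)+\rho(y)\}$$

*whenever $\|x-y\|\le\Lambda(\rho(x)+\rho(y))$.*

A multiple of $T\circ\Psi$ proves Theorem 3. For admissible $F$, the map $f=(F,b\psi)$ is then bi-Lipschitz. Residual blocks can write a small copy of $f(x)$ into the padded channels, amplify it while shrinking $x$, and finally use it to cancel $x$.

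**Lemma 5.** *Let $f$ be equivariant, with $\tfrac a2\|x-y\|\le\|f(x)-f(y)\|\le2^{29}b\|x-y\|$. Then some sequence of at most $n+34/L$ blocks sends $(x,0)$ to $(0,f(x))$ for every $x$.*

Our definition allows arbitrary equivariant Lipschitz branches. Restricting to ReLUs, small kernels and layerwise normalisation gives no better inequality, as a recent theorem of Goujon [6] implies.

**Proposition 1.** *Every ResNet is a limit, uniformly on compact sets, of ResNets with the same number of blocks whose branches are chains of ReLUs and $1\times1$ or $3\times3$ convolutions. In each branch, every convolution has operator norm at most $1$, and the product of these norms is at most $L$.*

## 3 Constructing Counter-Examples

By Theorem 2, to exhibit feature collapse it is enough to write down an admissible map. Theorem 1 then gives a lower bound on the depth required. We start with the low band itself.

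**Corollary 1.** *Let $\beta<u$ divide $u$. The least number of blocks in a ResNet that computes the narrower filter $H_\beta$ is*

$$\frac{\log(u/\beta)}{\log\lambda}+O(1/L).$$

*The upper bound needs only $O(c\log(2u))$ channels. The lower bound applies to any ResNet that gives the same output on $0$ and on $\cos(2\pi\beta t_1/N)$.*

The Nyquist cutoff is therefore not the edge of the protected band. For fixed $L$, that edge is of order $u\lambda^{-n}$. After logarithmically many blocks, a ResNet can discard everything except the mean.

Next consider the images that are not too smooth,

$$X_\Lambda=\{x:\ \|x\|\le\Lambda\rho(x)\},\qquad\Lambda\ge1.$$

**Corollary 2.** *Suppose $\kappa\ge6\Lambda$, and let $F_0$ be any equivariant, band-limited map with $\operatorname{Lip}(F_0)\le b/2$. Some ResNet with at most $n+34/L$ blocks computes $F_0$ on $X_\Lambda$. The least number of blocks needed to send all of $X_\Lambda$ to one point is $\log\Lambda/\log\lambda+O(1/L)$.*

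For example, the images that some shift of at most one output pixel changes by a tenth of their norm can all be collapsed together. The number of blocks needed does not depend on the resolution.

The error term in (2) also has the right order at each individual image, up to a factor depending only on $L$.

**Corollary 3.** *For every image $x_0$ there is a ResNet $F$ with at most $n+34/L$ blocks such that $F(x_0+v)=F(x_0)$ for all constant images $v$ with $\|v\|\le\frac{\kappa-1}{2}\rho(x_0)$.*

Finally, image classifiers usually end with global average pooling. By Theorem 1, their features are shift-invariant, $b$-Lipschitz, and have lower Lipschitz constant $a$ on constant images. These properties are essentially the whole constraint.

**Corollary 4.** *Let $u=1$. Suppose $F:V_c\to\mathbb R^{c'}$ is shift-invariant and $b/2$-Lipschitz, and $\|F(p)-F(q)\|\ge a\|p-q\|$ for constant images $p,q$. Then a ResNet with at most $n+34/L$ blocks computes $F$.*

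## 4 Conclusion and Limitations

We have determined what contractive residual branches guarantee after ideal downsampling, up to $34/L$ blocks. A stronger explanation of their empirical success must use further information, such as the training procedure or the size of the branches.

Our networks are worst cases, and we do not claim that training finds them. They use padded channels, and the general construction is wide. The ReLU realisation is approximate, and its branches are much deeper than the usual two convolutions. The converse places all blocks before the downsampling, and we assume periodic boundaries. We do not characterise networks with non-ideal filters such as BlurPool [8], or with a prescribed number of blocks at each resolution.

## Appendix A. Background: extension, concentration and approximation

Besides Hoeffding's inequality, we use three external results.

**Kirszbraun's theorem [9].** A $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension to the whole space.

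If the subset is shift-invariant and the map is equivariant, the extension $J$ can be taken equivariant: replace it by $N^{-2}\sum_h\tau_{-h}\circ J\circ\tau_h$.

**Gaussian matrices [10, Corollary 5.35].** An $M\times q$ matrix of independent standard Gaussians has operator norm at most $\sqrt M+\sqrt q+t$ with probability at least $1-2e^{-t^2/2}$.

**Goujon's theorem [6, Theorem 1]; see also [7].** Every $1$-Lipschitz map between Euclidean spaces can be approximated uniformly on compact sets by feedforward ReLU networks, with biases, whose weight matrices all have spectral norm at most $1$.

The last result is used only for Proposition 1.

## Appendix B. Proofs

### B.1 Proofs for Section 2.2

**Proof of Lemma 1.** For part 1, take $h$ uniform in $\{-D,\dots,D-1\}^2$. If $|k|\ge u$, summing a geometric series in the largest coordinate of $k$ gives

$$|\mathbb E\,e_k(h)|\le\frac1{2D\sin(\pi|k|/N)}\le\frac{u}{2|k|}\le\frac12.$$

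Thus $\mathbb E|e_k(h)-1|^2\ge1$. By Parseval, $\|x-Hx\|^2\le\mathbb E\|\tau_hx-x\|^2\le\rho(x)^2$.

Part 2 follows from $|e_k(h)-1|\le\min(2,2\pi|k\cdot h|/N)$ and $|k\cdot h|\le2D|k|$.

For part 3, put $S=\sum_{|k|<u}(k_1^2+k_2^2)|\hat x(k)|^2$. For $|k|<u$, the shift $h$ by $D$ along axis $j$ has

$$|e_k(h)-1|=2\left|\sin\frac{\pi k_j}{2u}\right|\ge\frac{2|k_j|}{u}.$$

Hence $S\le u^2\rho(x)^2/2$. For $|h|\le t$ we have $|k\cdot h|^2\le2t^2(k_1^2+k_2^2)$, so

$$\rho_t(Hx)^2\le8\pi^2t^2S/N^2\le\pi^2(t/D)^2\rho(x)^2.\qquad\square$$

**Proof of Theorem 1.** Write $F=Hf$. The map $f$ satisfies (1), by the triangle inequality in each block, and this gives the upper bound. Since $f$ is equivariant,

$$\|f(x)-Hf(x)\|\le\rho(f(x))=\max_{|h|\le D}\|f(\tau_hx)-f(x)\|\le b\rho(x).$$

Subtracting this for $x$ and for $y$ from (1) gives the lower bound.

In the interleaved case, the $j$-th stride-two layer acts on a grid of side $M=N/2^{j-1}$ and keeps the frequencies $|k|<M/4$. The part of the network before it is $b$-Lipschitz and turns an input shift by $2^{j-1}h$ into a shift by $h$. By Lemma 1(1) on that grid, with stride $2$, the layer discards a component of norm at most $b\rho_{2^j}(x)$. Each block multiplies distances by at least $1-L$, so

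$$\|F(x)-F(y)\|\ge a\|x-y\|-b\sum_{j=1}^s\big(\rho_{2^j}(x)+\rho_{2^j}(y)\big).$$

Apply this to $Hx$ and $Hy$. By Lemma 1(3), the sum is then at most $2\pi(\rho(x)+\rho(y))$. Since $F$ is $b$-Lipschitz, replacing $Hx,Hy$ by $x,y$ in the other two terms costs at most $(a+b)(\rho(x)+\rho(y))$. Finally, $2\pi+2<9$. $\square$

### B.2 Proofs for Section 2.3

**Proof of Lemma 2.** We treat each channel separately. For $p=re^{i\phi}$ write $[p]^m=re^{im\phi}$, with $[0]^m=0$.

Partition the frequencies $0<|k|<u$ into shells $u/m\le|k|<2u/m$, for $m=2,4,\dots,2^{\lceil\log_2u\rceil}$. Split each shell into four classes according to which coordinates of $k$ are negative. The output $T(x)$ consists of $x-Hx$ and, for each class $C$ with multiplier $m$, the two complex channels

$$\frac1m\sum_{k\in C}[\hat x(k)]^{l}\,e_{lk},\qquad l\in\{m,m+1\}.$$

A shift by $h$ multiplies $\hat x(k)$ by $e_k(h)$, and hence multiplies $[\hat x(k)]^l$ by $e_{lk}(h)$. So $T$ is equivariant.

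For $k\in C$ we have $u\le l|k|<3u\le N-u$. Thus $lk$ lies outside the low band modulo $N$, and $HT=0$. For $k,k'\in C$, the coordinates of $l(k-k')$ are smaller than $3u<N$ in absolute value. The frequencies in each output channel are therefore distinct, and we can compute norms one coefficient at a time.

Let $p=\hat x(k)$ and $q=\hat y(k)$ have phase difference $2\theta$. Then

$$|[p]^l-[q]^l|^2=(|p|-|q|)^2+4|p||q|\sin^2(l\theta).$$

We have $|\sin l\theta|\le l|\sin\theta|$ and $|\sin\theta|\le|\sin m\theta|+|\sin(m+1)\theta|$. It follows that

$$\frac{|p-q|^2}{2m^2}\le\frac1{m^2}\sum_{l\in\{m,m+1\}}|[p]^l-[q]^l|^2\le4|p-q|^2.$$

The upper bound gives $\operatorname{Lip}(T)\le2$. Since $1/m>|k|/(2u)$, the lower bound is at least $|k|^2|p-q|^2/(8u^2)$. Lemma 1(2) now gives $\rho(x-y)^2\le32\pi^2\|T(x)-T(y)\|^2$, and $32\pi^2<18^2$. $\square$

**Proof of Lemma 3.** Let $q=cN^2$. We first find $M=O(q\log(2R))$ vectors $\omega_j\in V_c$ with two properties:

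- **(a)** $M^{-1}\sum_j\langle\omega_j,v\rangle^2\le4\|v\|^2$ for all $v$.
- **(b)** If $\|v\|\le R$, then $|e^{i\langle\omega_j,v\rangle}-1|\ge\min(1,\|v\|)/101$ for at least $2M/3$ indices $j$.

Draw the $\omega_j$ independently from the standard Gaussian on $V_c$. If $M\ge4q$, then (a) fails with probability at most $2e^{-M/8}$.

Write $\delta(s)=\operatorname{dist}(s,2\pi\mathbb Z)$. Reducing a unimodal density modulo $2\pi$ increases its maximum by at most $1/(2\pi)$. For $\|v\|\ge1/4$, the density of $\langle\omega_j,v\rangle$ modulo $2\pi$ is thus at most $4/\sqrt{2\pi}+1/(2\pi)<2$. Hence

$$\Pr\big[\delta(\langle\omega_j,v\rangle)\le1/32\big]\le1/8.$$

The shell $1/4\le\|v\|\le R$ has a $1/500$-net with at most $(1+1000R)^q$ points. At each net point, Hoeffding's inequality bounds by $e^{-M/288}$ the probability that more than $M/6$ indices have $\delta\le1/32$. For a suitable $M=O(q\log(2R))$, we can therefore fix vectors for which (a) holds and this happens at no net point.

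Let $v$ lie in the shell, with nearest net point $v'$. By (a), the fraction of indices with $|\langle\omega_j,v-v'\rangle|>1/64$ is at most $4(64/500)^2<1/12$. So $\delta(\langle\omega_j,v\rangle)\ge1/64$ for at least $3M/4$ indices.

If $0<\|v\|<1/4$, apply this to $v^*=v/(4\|v\|)$. By (a), the fraction with $|\langle\omega_j,v^*\rangle|>\pi$ is at most $1/(4\pi^2)<1/12$. At least $2M/3$ indices thus have $1/64\le|\langle\omega_j,v^*\rangle|\le\pi$. For these,

$$\delta(\langle\omega_j,v\rangle)=|\langle\omega_j,v\rangle|\ge\|v\|/16.$$

Since $|e^{is}-1|\ge2\delta(s)/\pi$ and $32\pi<101$, property (b) follows in both cases.

Now define

$$E(x)(t)=M^{-1/2}\big(e^{i\langle\omega_j,\tau_tx\rangle}\big)_{j\le M}.$$

This map is equivariant and has unit norm. It is $2$-Lipschitz by (a). The squared norm of the second difference in the lemma is the average over $t$ and $j$ of

$$|e^{i\langle\omega_j,\tau_tv\rangle}-1|^2\,|e^{i\langle\omega_j,\tau_tw\rangle}-1|^2.$$

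For each $t$, at least $M/3$ indices satisfy the bound in (b) for both $\tau_tv$ and $\tau_tw$. The lemma follows because $\sqrt3\cdot101^2<18000$. $\square$

**Proof of Lemma 4.** Take $E$ from Lemma 3 with $R=8\Lambda$. Let

$$\eta(s)=\min\{1,\ (2s-1)_+,\ (2-s/4)_+\}.$$

This function is $2$-Lipschitz, equals $1$ on $[1,4]$, and vanishes outside $(1/2,8)$. For $j\in\mathbb Z$ set

$$\Psi_j(x)=2^j\,\eta\big(\rho(x)/2^j\big)\,E(x/2^j).$$

Since $\rho$ is shift-invariant and $2$-Lipschitz, each $\Psi_j$ is equivariant and $6$-Lipschitz. It vanishes unless $2^{j-1}<\rho(x)<2^{j+3}$. Each sum $S_l=\sum_{j\equiv l\ (\mathrm{mod}\ 4)}\Psi_j$ therefore has at most one nonzero term at any point. At most two terms contribute to $S_l(x)-S_l(y)$, so $S_l$ is $12$-Lipschitz. Put

$$\Psi(x)=\big(x,S_0(x),S_1(x),S_2(x),S_3(x)\big).$$

Its Lipschitz constant is at most $\sqrt{1+4\cdot12^2}<25$.

For the lower bound, we may assume $r=\rho(x)\ge\rho(y)$ and $r>0$. Write $v=y-x$, $\mu=\min(\|v\|,r)$ and $\varepsilon=4\cdot10^{-6}$. It suffices to find a component $z$ of $\Psi(y)-\Psi(x)$ with $\rho(z)\ge\varepsilon\mu$. If $\rho(v)\ge\varepsilon\mu$, the first component works.

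Otherwise choose $\sigma=2^j$ with $2\sigma\le r<4\sigma$. Then $\sigma\le r-\rho(v)\le\rho(y)<4\sigma$, so the cutoff in $\Psi_j$ equals $1$ at both $x$ and $y$. The component $S_{j\bmod4}$ gives

$$z=\sigma\Big[E\Big(\frac{x+v}\sigma\Big)-E\Big(\frac x\sigma\Big)\Big].$$

Choose $|h|\le D$ such that $w=\tau_hx-x$ has norm $r$. By equivariance,

$$\tau_hz=\sigma\Big[E\Big(\frac{x+w+\tau_hv}\sigma\Big)-E\Big(\frac{x+w}\sigma\Big)\Big].$$

Replacing $\tau_hv$ by $v$ changes this by at most $2\rho(v)<2\varepsilon\mu$. We also have $2\le\|w\|/\sigma<4$ and $\|v\|/\sigma\le2\Lambda r/\sigma<8\Lambda$. Lemma 3 applies and gives

$$\|\tau_hz-z\|\ge\frac{\min(\sigma,\|v\|)}{18000}-2\varepsilon\mu\ge\Big(\frac1{72000}-2\varepsilon\Big)\mu\ge\varepsilon\mu.\qquad\square$$

**Proof of Theorem 3.** Take $\psi=9\cdot10^6\,T\circ\Psi$, with $T$ acting on the output space of $\Psi$. Its Lipschitz constant is at most $9\cdot10^6\cdot2\cdot25=4.5\cdot10^8$. By Lemmas 2 and 4, the lower bound holds with coefficient $9\cdot10^6\cdot2\cdot10^{-6}/18=1$. $\square$

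**Proof of Lemma 5.** Let $q=\lceil1/L\rceil$ and $p=\lceil29/L\rceil$. Since $1+L\ge2^L$, we have $(1+L)^p\ge2^{29}$. Also $(1-L)^p\le1/2$. Write the state as $(\xi,z)$, initially $(x,0)$.

*Write.* Apply $q$ times the block $(\xi,z)\mapsto\big(\xi,\ z+f(\xi)/(2^{29}bq)\big)$. Its branch has Lipschitz constant at most $1/q\le L$. The state becomes $\big(x,f(x)/(2^{29}b)\big)$.

*Amplify.* Let $\gamma=(2^{29}b)^{1/(n+p)}$, so that $1\le\gamma\le1+L$. Apply $n+p$ times the block $(\xi,z)\mapsto((1-L)\xi,\gamma z)$, whose branch has norm $L$. The state becomes $(\alpha x,f(x))$, with $\alpha=a(1-L)^p\le a/2$.

*Cancel.* By the lower bound on $f$, the map $f(x)\mapsto\alpha x$ is well defined and $1$-Lipschitz on the range of $f$. It is equivariant, so it has an equivariant $1$-Lipschitz extension $J$ by Appendix A. Apply $q$ times the block $(\xi,z)\mapsto(\xi-J(z)/q,\ z)$. The state becomes $(0,f(x))$.

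The number of blocks is $n+p+2q\le n+31/L+3\le n+34/L$. $\square$

**Proof of Theorem 2.** Take $\psi$ from Theorem 3 with $\Lambda=2\kappa$, and put $f=(F,b\psi)$. This map is equivariant, and $\operatorname{Lip}(f)\le(1+4.5\cdot10^8)b\le2^{29}b$.

Write $d=\|x-y\|$ and $s=\rho(x)+\rho(y)$. If $d>2\kappa s$, admissibility gives

$$\|F(x)-F(y)\|\ge ad-bs\ge ad/2.$$

If $d\le2\kappa s$, Theorem 3 gives

$$b\|\psi(x)-\psi(y)\|\ge b\min(d,s)\ge bd/(2\kappa)=ad/2.$$

So Lemma 5 applies, and its blocks produce $(0,F(x),b\psi(x))$. Applying $H$ leaves $(0,F(x),0)$. $\square$

**Proof of Proposition 1.** Let $g$ be a branch on $V_w$, and let $K\subset V_w$ be compact and shift-invariant. Identify $V_w$ isometrically with $\mathbb R^{wN^2}$ through $x\mapsto(x(h)/N)_h$. Goujon's theorem gives a ReLU network $\Phi$, with weight norms at most $1$, that is within $\varepsilon$ of $g/L$ on $K$.

Define the equivariant linear isometry $A:V_w\to V_{wN^2}$ by $(Ax)(t)=\tau_tx$. It makes $N^2$ copies of $x/N$ and shifts the copy indexed by $h$ by $h$. Thus $A$ is a $1\times1$ isometry followed by channelwise shifts of at most one pixel each. Both $A$ and $A^*$ are therefore products of $1\times1$ and $3\times3$ convolutions of norm $1$.

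Apply $\Phi$ at every pixel, using $1\times1$ convolutions, and put

$$\tilde g(x)=L\,A^*\Phi(Ax)=\frac L{N^2}\sum_t\tau_{-t}\Phi(\tau_tx).$$

This branch has the required form. Since $g$ is equivariant, $\|\tilde g-g\|\le L\varepsilon$ on $K$.

Given a compact set of inputs, do this in each block, taking $K$ to contain all shifts of that block's exact inputs. An incoming error $e$ becomes at most $(1+L)e+L\varepsilon$. The final error tends to zero with $\varepsilon$. $\square$

### B.3 Proofs for Section 3

We use $\log\lambda\ge2L$ to absorb constant factors in $\kappa$ into $O(1/L)$ blocks.

**Proof of Corollary 1.** Choose the least $n$ with $\kappa\ge u/\beta$. Lemma 1(1), with stride $uD/\beta$, gives

$$\|v-H_\beta v\|\le\rho_{uD/\beta}(v)\le\kappa\rho(v).$$

Let $f=(H_\beta,18bT)$, which is $37b$-Lipschitz. For $v=x-y$, Lemma 2 gives

$$\|f(x)-f(y)\|^2\ge\|H_\beta v\|^2+b^2\rho(v)^2\ge a^2\|v\|^2.$$

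Lemma 5 now gives a ResNet that computes $H_\beta$ with $O(c\log(2u))$ channels.

For the lower bound, $x(t)=\cos(2\pi\beta t_1/N)$ has $H_\beta x=0$ and $\rho(x)\le\pi(\beta/u)\|x\|$. If a ResNet with $m$ blocks identifies $x$ with $0$, Theorem 1 forces $\lambda^m\ge u/(\pi\beta)$. $\square$

**Proof of Corollaries 2 and 3.** Let $\Pi_r$ be the nearest-point projection onto the ball of radius $r$ about $0$ in $V_c$. For $P\in\{H_1,H\}$, a constant image $p$, and $\Lambda\ge0$, define

$$G(x)=Hx-\Pi_{\Lambda\rho(x)}(Px-p).$$

This map is equivariant and band-limited. With the radius $r$ held fixed, it equals $p+(H-P)x+(I-\Pi_r)(Px-p)$. The last two terms are orthogonal and $I-\Pi_r$ is $1$-Lipschitz, so this expression is $1$-Lipschitz in $x$. It is also $1$-Lipschitz in $r$. Together with Lemma 1(1), this gives

$$\operatorname{Lip}(G)\le1+2\Lambda,\qquad\|G(x)-x\|\le(1+\Lambda)\rho(x).$$

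Hence $aG$ is $n$-admissible whenever $\kappa\ge1+2\Lambda$.

For Corollary 2, take $P=H$ and $p=0$, so that $G$ vanishes on $X_\Lambda$. If $\kappa\ge6\Lambda$, then $\operatorname{Lip}(aG)\le b/2$, and $(F_0,aG)$ is $n$-admissible. Theorem 2 gives the first claim, and the choice $F_0=0$ gives the upper bound in the second.

For the lower bound, take $x(t)=\mu+(-1)^{t_1}$ in one channel, with $\mu$ chosen so that $\|x\|=2\Lambda$. Then $\rho(x)=2$, so both $x$ and $0$ lie in $X_\Lambda$. By Theorem 1, identifying them with $m$ blocks requires $\lambda^m\ge\Lambda$.

For Corollary 3, take $P=H_1$, $p=H_1x_0$ and $\Lambda=(\kappa-1)/2$. Adding a constant image $v$ does not change $\rho$. So $G(x_0+v)=Hx_0$ whenever $\|v\|\le\Lambda\rho(x_0)$. Apply Theorem 2 to $aG$. $\square$

**Proof of Corollary 4.** Regard $F(x)$ as a constant image, so that $F$ is equivariant and band-limited. The hypotheses force $a\le b/2$. Put $s=\rho(x)+\rho(y)$. Since $Hx$ and $Hy$ are constant, Lemma 1(1) gives

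$$\|F(x)-F(y)\|\ge a\|Hx-Hy\|-\tfrac b2s\ge a\|x-y\|-\big(a+\tfrac b2\big)s.$$

Thus $F$ is $n$-admissible, and Theorem 2 applies. $\square$

## Appendix C. Related Work

The closest work is that of Smith et al. [5], who posed the question and introduced the frequency viewpoint, building on Zhang's treatment of anti-aliasing [8]. They give a conditional bound and a numerical search for collapsed pairs. We know of no earlier characterisation of the downsampled feature maps, and no matching depth bounds for erasing a band. Wen and Jacot [12] study which frequencies weight decay favours in deep CNNs, and constant images also play a special role in their lower bounds.

Zhang et al. [11] showed that invertible ResNets with padded coordinates can represent general homeomorphisms. Lemma 5 adapts that use of padding to obtain the sharp rate $\log\lambda$ per block. The universality theorems of [6, 7] concern an upper Lipschitz bound alone. None of these results determines what an equivariant bi-Lipschitz map can hide from a low-pass filter, which is the content of Theorem 3.

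The ingredients of Theorem 1 are classical. Lemma 1(1) is a Jackson-type inequality, and the preservation of regularity by nonexpansive maps that commute with translations appears, for example, in [13].

The maps $[p]^m$ are the phase harmonics of Mallat, Zhang and Rochette [14], who proved their upper Lipschitz bound. Their lower bound uses the first harmonic, which Lemma 2 must discard. The map $E$ uses random Fourier features [15], and Gaussian embeddings of truncated Euclidean distances appear in [16]. Reusing coordinates across separated scales follows Assouad [17], and storing length in small, rapid oscillations goes back to Nash [18]. Making a map equivariant by evaluating it along an orbit is standard; see [19, Lemma 4].
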